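# Learning a String When No String Fits the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Li modeled DNA sequencing as learning a string of length $n$ from fragments of length about $l$, each labeled as a substring or a non-substring. Their method assembles the positive examples, so it relies on the existence of a short string that explains the sample. We ask what can be learned when there is no such string.

For an arbitrary distribution of labeled fragments, we give a polynomial time algorithm whose error is within $\epsilon$ of that of the best string of length $n$. It uses $O(\frac{n}{l\epsilon^2}\log\frac nl)$ examples. When all labels are correct, $O(\frac{n}{l\epsilon}\log\frac nl)$ examples suffice. For $l\ge\log n$ both bounds are optimal, even for algorithms with unlimited time.

The main tool is a rule for extending fragments that is computed without the labels and works for all target strings at once. We also show that efficient learning needs polynomially more examples if fragments may match with two errors, unless random 3-CNF formulas are easier to refute than is believed.

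**Key words:** Agnostic Learning, String Learning, Sample Complexity, VC Dimension, DNA Sequencing.

## 1 Introduction

A long DNA molecule is observed only through short fragments, and repeats can make it impossible to reconstruct. Jiang and Li [13] therefore proposed a weaker goal: predict whether a new fragment occurs in the molecule. Using their superstring algorithm **Group-Merge**, they reached error $\epsilon$ with $O(\frac{n\log^2n}{l\epsilon})$ examples. They conjectured that $\frac{6n\log n}{l\epsilon}$ examples are enough.

Now suppose that the sample is contaminated, or comes from several molecules, or is labeled by an unreliable test. The positive examples may have no short superstring, and one wrong negative example can forbid a correct merge. A remark in [13] notes that a small number of bad examples can be tolerated. We ask two questions.

(a) If no string fits the data, can a polynomial time algorithm still predict as well as the best string, from roughly $n/l$ examples?

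(b) How many examples are really needed, with or without wrong labels?

Question (a) concerns *agnostic* learning [15], and it does not seem to have been asked for this model. There are reasons to expect a negative answer. Memorizing labels takes about $n/\epsilon^2$ examples even when all fragments have the same length. Finding the best string is NP-hard already when it fits exactly [12]. And **Group-Merge** treats a string as a disjunction of merges, while agnostic learning of disjunctions is believed to be intractable [5].

Nevertheless the answer to (a) is yes, and we also settle (b). For $\log n\le l\le n/8$ and failure probability $\delta$, the number of examples needed is

$$\Theta\left(\frac{\frac nl\log\frac nl+\log\frac1\delta}{\epsilon^2}\right)\ \text{ with arbitrary labels,}\qquad \Theta\left(\frac{\frac nl\log\frac nl+\log\frac1\delta}{\epsilon}\right)\ \text{ with correct labels.}$$

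Both bounds are attained in polynomial time. We assume nothing about repeats, and the fragments may have any lengths from $l$ to $n$. The second bound gives the conjectured sample size up to a constant factor, and it replaces $\log n$ by $\log(n/l)$.

The idea is to do the merging before reading the labels. From the unlabeled examples we compute one rule that guesses the next letter of a fragment. We prove that *every* string of length $n$ rarely contradicts this rule at places supported by the examples. Thus, on the sample, every string is a union of few simple groups, and the best union can be found by dynamic programming.

The closest earlier results assume correct labels. Linear approximation of shortest superstrings [3] gives $O(\frac{n\log n}{l\epsilon})$ examples when negative examples can be ignored [13, 18]. The recent factor 2 algorithm [20] also concerns superstrings without negative examples. Winnow [19] offers another approach to short disjunctions, but it has no agnostic guarantee. Golovnev *et al.* [9] study the transposed problem, in which the pattern is unknown and the texts are the examples.

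Section 2 constructs the rule and the groups. Section 3 defines the learning problem and proves the lower bounds. Section 4 gives the two learning algorithms and then treats approximate matching. Section 5 lists open questions.

## 2 Grouping Fragments without Their Labels

**Notation:** The alphabet is $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$ and $\log$ has base 2. We write $x[i..j]$ for the substring of $x$ from position $i$ to position $j$. Fix integers $n,l$ with $5\le l\le n/8$, and put

$$q=\lfloor l/5\rfloor,\qquad t=\lceil n/q\rceil,\qquad d=\lceil t\log t\rceil .$$

Thus $t\ge40$, $t=\Theta(n/l)$ and $d=\Theta(\frac nl\log\frac nl)$. A *fragment* is a string of length between $l$ and $n$. The set of fragments that occur in $c$ is $\mathrm{Sub}(c)$.

### 2.1 A Rule for the Next Letter

Let $R$ be a multiset of *reference strings*, of total length $\|R\|$. Let $f(y)$ be the total number of occurrences of $y$ in members of $R$. The following procedure guesses the letter that follows $y$. Ties are broken alphabetically.

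**Vote:** Input: a string $y$ with $|y|\ge l$.

(1) If the last $3q$ letters of $y$ have a period $p\le q$, take the least such $p$ and return $y[|y|+1-p]$.

(2) Otherwise each of the $q$ suffixes $z$ of $y$ with $3q\le|z|<4q$ votes for a letter $a$ that maximizes $f(za)$. Return a letter with the most votes.

Call the result $\phi(y)$. It depends only on the last $l$ letters of $y$. A position $e>l$ of a string $c$ is a *surprise* if $c[e]\ne\phi(c[1..e-1])$. Its *support* is $f(c[e-4q+1..e])$.

**Lemma 1** *Suppose that $\|R\|\le Fq$ and $0<s\le F$. Every string $c$ of length at most $n$ has at most $t+2t\log(F/s)$ surprises of support at least $s$.*

**Proof.** First consider surprises at which Step (1) was used. Suppose that $e<e'\le e+q$ are two of them, with periods $p$ and $p'$. The positions $e$, $e-p$, $e-p'$ and $e-p-p'$ all lie in $[e'-3q,e'-1]$. The last two also lie in $[e-3q,e-1]$. Using the periods $p'$, $p$, $p'$ in turn gives

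$$c[e]=c[e-p']=c[e-p'-p]=c[e-p].$$

Then $e$ is not a surprise, a contradiction. So there are at most $t$ surprises of this kind.

Now let $e$ be a surprise of support at least $s$ at which Step (2) was used. A voter $z=c[i..e-1]$ has no period $p\le q$. Its occurrences in a reference string therefore start more than $q$ positions apart. Since $|z|\ge3q$, this gives $f(z)\le\|R\|/q\le F$.

At least $q/2$ voters chose a letter other than $c[e]$. If $z=c[i..e-1]$ chose $a\ne c[e]$, then $f(z\,c[e])\le f(za)$ and $f(z\,c[e])+f(za)\le f(z)$. Also $z\,c[e]$ is a suffix of $c[e-4q+1..e]$. Hence

$$s\le f(c[i..e])\le\tfrac12f(c[i..e-1]).$$

Charge one unit to the starting position $i$ of each such voter.

For fixed $i$, the number $f(c[i..j])$ does not increase with $j$. It is at most $F$ just before the first charge to $i$, is at least halved at each charge, and is at least $s$ at the last. So $i$ is charged at most $\log(F/s)$ times. The number of surprises of the second kind is therefore at most $n\log(F/s)/(q/2)\le2t\log(F/s)$. $\square$

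**Remark.** Charging a branching point at many starting positions, and halving a count each time, is the method used to bound irreducible LCP values by Kärkkäinen, Manzini and Puglisi [14] and by Kempa and Kociumaka [16]. The use of aperiodicity to shorten the logarithm appears in [16, Lemma 3.3]. Those arguments count branchings inside one given text. The vote turns the method into a single predictor that serves every $c$.

### 2.2 The Groups

An *extension* of a fragment is obtained by applying the step $y\mapsto y\,\phi(y)$ zero or more times. For a fragment $w$, define the *group*

$$G(w)=\{x : x\text{ is a fragment and some extension of }x\text{ is a suffix of }w\}.$$

Equivalently, $x$ has an occurrence in $w$ with no surprise of $w$ to its right.

Given $c$ with $|c|\le n$, cut the interval $[l,|c|]$ immediately before each surprise. Call the parts *segments*. For a segment $I=[e,e']$, let $G_I=G(c[1..e'])$. This group consists of the fragments that have an occurrence in $c$ ending in $I$. Therefore

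$$\mathrm{Sub}(c)=\bigcup_I G_I .$$

Since $l\ge5q$, we also have the following fact.

$(*)$ *A fragment with an occurrence in $c$ that ends in $[e,e+q]$ contains $c[e-4q+1..e]$.*

**Theorem 2** *Let $S$ be a multiset of at most $m$ fragments, take $R=S$, and let $0<s\le m$. For every $c$ of length at most $n$, at most $2t\log(2tm/s)$ of the groups $G_I$ contain $s$ or more members of $S$.*

**Proof.** Set aside the first segment and all segments with more than $q$ positions. These number at most $t$. Any other segment $I$ starts at a surprise $e$. If $G_I$ contains at least $s$ members of $S$, then $e$ has support at least $s$ by $(*)$. Now apply Lemma 1 with $F=tm$. $\square$

### 2.3 Unions of Groups

A merge can continue a fragment in many ways, but a group continues it in only one. This lets us view groups as walks in a graph of out-degree one.

Let $\bar x$ be the extension of $x$ of length $n$. For $|v|=n$, put $\sigma(v)=v[2..n]\,\phi(v)$. If $0\le j\le|w|-l$, then $\sigma^j(\bar w)$ is the length $n$ extension of $w[j+1..|w|]$. Moreover, a fragment $y$ is an extension of $x$ exactly when $\bar y=\bar x$ and $|y|\ge|x|$. Hence

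$$x\in G(w)\iff \bar x=\sigma^j(\bar w)\ \text{ for some }0\le j\le|w|-|x|. \tag{1}$$

**Lemma 3** *For every $R$, the class $\mathcal U_K$ of unions of at most $K$ groups has VC dimension at most $3K$.*

**Proof.** Let $Y$ be shattered. If $y,z\in Y$ are distinct and $\bar z=\sigma^j(\bar y)$ with $j\ge0$, then

$$|y|<|z|+j. \tag{2}$$

Otherwise, by (1), every group containing $y$ would contain $z$. Applying (2) in both directions with $j=0$ shows that the strings $\bar y$, $y\in Y$, are distinct.

The *successor* of $x\in Y$ is the member $y\ne x$ of $Y$ for which $\bar y$ appears first in $\sigma(\bar x),\sigma^2(\bar x),\ldots$, if there is one. We claim that a group containing two members of $Y$ contains some member together with its successor.

Let $x,z\in Y\cap G(w)$ satisfy (1) with exponents $j_x<j_z$. Then $x$ has a successor $y$, and $\bar y=\sigma^j(\bar w)$ for some $j_x<j\le j_z$. If $y=z$ we are done. Otherwise (2) gives $|y|<|z|+j_z-j\le|w|-j$, so $y\in G(w)$. This proves the claim.

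The successor graph has no loops and has out-degree at most one, so it is 3-colorable. Let $Y'$ be an independent set of size at least $|Y|/3$. In a union that meets $Y$ exactly in $Y'$, each group contains at most one member of $Y'$. Hence $|Y'|\le K$. $\square$

**Lemma 4** *Let $S$ be a list of fragments with costs in $\{-1,0,1\}$. Give each group a nonnegative integer price, computable in polynomial time from the members of $S$ that it contains. Among all collections of groups of total price at most $B$, we can find one whose union has minimum total cost on $S$, in time polynomial in $n$, $|S|$, $\|R\|$ and $B$. Each group found is $G(w)$ for an extension $w$ of a member of $S$.*

**Proof.** Groups that miss $S$ may be dropped. If $G(w)$ meets $S$, replace $w$ by its longest suffix that is an extension of a member of $S$. This does not change $G(w)\cap S$. So we need only consider such extensions, which we call *candidates*. There are at most $n|S|$ of them.

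Form the graph with vertices $\sigma^j(\bar x)$, for $x\in S$ and $0\le j\le n$, and with an arc $v\to\sigma(v)$ whenever both ends are vertices. Candidates $w$ with the same $\bar w$ have nested groups, so we choose at most one at each vertex. Let $\alpha(v)$ be the length of the candidate chosen at $v$, or 0 if there is none. Put

$$P(v)=\max\{\alpha(u)-j : \text{some walk of }j\ge0\text{ arcs leads from }u\text{ to }v\}.$$

Then $0\le P(v)\le n$. By (1), a member $x$ of $S$ lies in the chosen union exactly when $P(\bar x)\ge|x|$.

The function $P$ is the unique solution of the local equations

$$P(v)=\max\big(\{\alpha(v)\}\cup\{P(u)-1:u\to v\}\big). \tag{3}$$

Indeed, any solution is at least $P$, by induction on the length of a walk. Conversely, start at any vertex and follow maximizing arcs backwards. The value of the solution rises by one at each step, so we stop at a vertex where it equals $\alpha$. Hence the solution is at most $P$.

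Each component of the graph is a tree directed towards a root, possibly with one more arc leaving the root. Try each value of $P$ at the root, and treat the extra arc as a constant input to (3). Then work upwards from the leaves. For each vertex $v$, each value of $P(v)$ and each price at most $B$, record the least cost attainable in the subtree of $v$. The children of $v$ are absorbed one at a time, keeping the running maximum in (3) and the total price. At the root, keep the entries that agree with the value tried. Finally divide the budget among the components by the knapsack recurrence. All tables have polynomial size. $\square$

## 3 Modeling Data That No String Fits

### 3.1 The Learning Problem

**Definition 1** *Agnostic String Learning Problem. The concepts are the sets $\mathrm{Sub}(c)$ with $|c|\le n$. Examples are pairs $(x,b)$, where $x$ is a string and $b\in\{0,1\}$. They are drawn independently from an arbitrary distribution. The error $err(h)$ of a hypothesis $h$, which may toss coins, is $\Pr[h(x)\ne b]$. Let $opt$ be the least error of a concept. Given $n,l,\epsilon,\delta$, the learner must output $h$ such that $err(h)\le opt+\epsilon$ with probability at least $1-\delta$.*

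When positive examples have length at least $l$, the string learning problem of [13] is the case $opt=0$. That paper has separate sources of positive and negative examples. To apply our algorithms there, choose between the sources by a fair coin and halve $\epsilon$. Our concepts and hypotheses reject every string that is not a fragment.

### 3.2 How Many Examples Are Necessary

**Theorem 5** *The concept class has VC dimension $O(\frac nl\log\frac nl)$. If $l\ge\log n$, its VC dimension is $\Theta(\frac nl\log\frac nl)$.*

**Proof.** Suppose that a set $S$ of $m$ fragments is shattered, and take $R=S$. By Theorem 2 with $s=1$, each concept agrees on $S$ with a union of at most $2t\log(2tm)$ groups. Lemma 3 gives $m\le6t\log(2tm)$, so $m=O(t\log t)$.

For the lower bound, let $r=\lfloor\log(n/2l)\rfloor$, so that $2\le r\le l-2$. Identify $\mathtt A,\mathtt C$ with the bits $0,1$, and put $Z=\mathtt G^{l-r-1}$. Consider the strings

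$$x_{u,v}=0\,u\,Z\,v\,0\qquad(1\le i\le r,\ u\in\{0,1\}^{r-i},\ v\in\{0,1\}^{i-1}).$$

They have length $l$, and there are $r2^{r-1}=\Omega(\frac nl\log\frac nl)$ of them. Fix any subset of these strings. Let $\chi(u,v)=0$ if $x_{u,v}$ is in the subset, and let $\chi(u,v)=1$ otherwise.

For $a\in\{0,1\}^r$, define $a'\in\{0,1\}^r$ from left to right by

$$a'_i=a_i\oplus\chi(a_{i+1}\cdots a_r,\ a'_1\cdots a'_{i-1}).$$

Let $c$ be the concatenation of the $2^r$ strings $aZa'\mathtt T$. Its length is $2^r(l+r)\le n$.

An occurrence of $x_{u,v}$ must align its $Z$ with one of the copies of $Z$ in $c$. So $x_{u,v}$ occurs exactly when some $a$ has $a_i\cdots a_r=0u$ and $a'_1\cdots a'_i=v0$. The map $a\mapsto a'_1\cdots a'_{i-1}a_i\cdots a_r$ is a bijection, because each of its steps adds to one bit a function of the other bits. Hence exactly one $a$ has $a_i\cdots a_r=0u$ and $a'_1\cdots a'_{i-1}=v$. For this $a$ we have $a'_i=\chi(u,v)$. Thus $c$ contains precisely the chosen strings $x_{u,v}$. $\square$

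The extra logarithm is of the kind found by Eisenstat and Angluin [8] for unions of concepts. The construction is a string analogue of the rectangle systems of Pach and Tardos [21].

**Corollary 6** *Let $l\ge\log n$, and let $\epsilon,\delta$ be below a suitable absolute constant. Every learner needs $\Omega((d+\log\frac1\delta)/\epsilon^2)$ examples. If $opt=0$ is promised, it needs $\Omega((d+\log\frac1\delta)/\epsilon)$ examples.*

**Proof.** A class of VC dimension $\nu\ge2$ requires $\Omega((\nu+\log\frac1\delta)/\epsilon^2)$ examples in general, and $\Omega((\nu+\log\frac1\delta)/\epsilon)$ when $opt=0$; see [7] and [2, Chapter 5]. These bounds use distributions on a shattered set. There the best concept is the best of all predictors, so rounding a randomized hypothesis to its likelier answer at most doubles its excess error. The bounds therefore apply to randomized hypotheses too. $\square$

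## 4 Learning a String with the Fewest Examples

### 4.1 Learning with Arbitrary Labels

Theorem 2 suggests fitting a union of $O(t\log(tm))$ groups to a sample of size $m$. This would lose a logarithmic factor when $\epsilon$ is small. But the theorem also says that most of the additional groups contain few examples, so we charge less for small groups.

Let $x_1,\ldots,x_m$ be any strings. Let $S$ be the multiset of fragments among them, and take $R=S$. A group containing $s\ge1$ members of $S$ has *level* $j$ if $j$ is the least nonnegative integer with

$$s>16^{-j-1}m/t^2 .$$

Its *price* is $2^{-j}$. Groups that miss $S$ are ignored. Put $B=21d$. Let $\mathcal H\subseteq\{0,1\}^m$ be the set of labelings of $x_1,\ldots,x_m$ given by unions of total price at most $B$. The prices become integers after multiplication by $2^{\lceil\log m\rceil}$, so Lemma 4 optimizes over $\mathcal H$ in polynomial time.

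**Group-Vote:** Input: examples $(x_1,b_1),\ldots,(x_{m-1},b_{m-1})$ and a query $x_m$.

(0) Define the rule $\phi$ and the prices from $x_1,\ldots,x_m$.

(1) Keep each labeled example independently with probability $1/2$.

(2) Find a union of total price at most $B$ with the fewest errors on the kept examples.

(3) Answer 1 if $x_m$ is in this union, and 0 otherwise.

Step (2) uses Lemma 4, with cost $1-2b_i$ for a kept fragment and cost 0 for the other members of $S$. We sort its input first. The union found then depends only on the multiset $\{x_1,\ldots,x_m\}$ and on the multiset of kept examples.

**Theorem 7** *The agnostic string learning problem can be solved in polynomial time with $O((\frac nl\log\frac nl+\log\frac1\delta)/\epsilon^2)$ examples. The hypothesis is randomized and can be evaluated in polynomial time.*

We first show that $\mathcal H$ is large enough to contain every concept and too small to fit random labels.

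**Lemma 8** *The labeling given by any concept belongs to $\mathcal H$. For independent uniform signs $\xi_1,\ldots,\xi_m$,*

$$\mathrm E\max_{h\in\mathcal H}\sum_i\xi_ih_i=O(\sqrt{dm}).$$

**Proof.** By Theorem 2, a concept has at most $2t(3\log t+4j+5)$ groups $G_I$ of level $j$. Their total price is at most

$$\sum_{j\ge0}2^{-j}\cdot2t(3\log t+4j+5)=12t\log t+36t\le B.$$

This proves the first statement.

Take $h\in\mathcal H$ and a union of price at most $B$ that gives $h$. At most $2^jB$ of its groups have level at most $j$. A group of level $i>j$ contains at most $16^{-i}m/t^2\le2^{-i}8^{-j-1}m/t^2$ members of $S$. Since $B\le8t^2$, the groups of level above $j$ together contain at most $8^{-j}m$ members. So $h$ is within Hamming distance $8^{-j}m$ of a labeling given by $\mathcal U_{2^jB}$.

Haussler [11] proved that a subset of $\{0,1\}^m$ of VC dimension at most $\nu$ can be covered by $(O(1)/\gamma)^\nu$ Hamming balls of radius $\gamma m$, for $0<\gamma\le1$. By Lemma 3, $\mathcal H$ is therefore covered by balls of radius $2\cdot8^{-j}m$ whose set of centers $N_j\subseteq\{0,1\}^m$ satisfies

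$$\log|N_j|=O(2^j(j+1)d).$$

We finish by the standard chaining argument. Let $h^j\in N_j$ be nearest to $h$, and let $h^{-1}=0$. For large $j$ we have $h^j=h$, so $h=\sum_{j\ge0}(h^j-h^{j-1})$. The $j$th difference has squared Euclidean norm $O(8^{-j}m)$, and it takes $\exp(O(2^j(j+1)d))$ values as $h$ varies. Among $M$ vectors of norm at most $\rho$, the largest inner product with $\xi$ has expectation at most $\rho\sqrt{2\ln M}$. Hence the expectation in the lemma is at most

$$\sum_{j\ge0}O\Big(\sqrt{4^{-j}(j+1)dm}\Big)=O(\sqrt{dm}).\qquad\square$$

**Lemma 9** *Fix any $m$ labeled strings, and suppose that some concept errs on $M$ of them. Let $\lambda_i$ be the probability that* **Group-Vote** *errs on the $i$th string when given the other $m-1$ as examples. Then $\sum_i\lambda_i\le M+O(\sqrt{dm})$.*

**Proof.** The set $\mathcal H$ is the same for all $m$ queries. Let $J$ be a uniformly random subset of $\{1,\ldots,m\}$, and let $h^J$ be the labeling found in Step (2) when the examples in $J$ are kept. Conditioned on $i\notin J$, the bit $h^J_i$ is distributed as the answer to the $i$th query. Thus

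$$\tfrac12\sum_i\lambda_i=\mathrm E\sum_{i\notin J}|h^J_i-b_i|.$$

Put $\xi_i=-1$ for $i\in J$ and $\xi_i=1$ otherwise. Then

$$\sum_{i\notin J}|h^J_i-b_i|\le\sum_{i\in J}|h^J_i-b_i|+\max_{h\in\mathcal H}\sum_i\xi_i|h_i-b_i|.$$

The first term is at most the number of errors of the concept on $J$, which has mean $M/2$. In the second term, $|h_i-b_i|=b_i+(1-2b_i)h_i$, and the numbers $(1-2b_i)\xi_i$ are independent uniform signs. Its mean is $O(\sqrt{dm})$ by Lemma 8. $\square$

**Proof of Theorem 7.** We use the two-martingale argument of Aden-Ali *et al.* [1], in the agnostic form of Dughmi, Kalayci and York [6].

Draw labeled examples $z_1,\ldots,z_{2m}$. For $m<i\le2m$, let $g_i$ be the hypothesis that answers a query by running **Group-Vote** with $z_1,\ldots,z_{i-1}$. Our hypothesis $g$ chooses $i$ uniformly and runs $g_i$.

Fix a concept of error $opt$. Let $\Delta_i\in[-1,1]$ be the probability, over its coins, that $g_i$ errs on $z_i$, minus the indicator that the concept errs on $z_i$. We condition in two ways.

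- Given $z_1,\ldots,z_{i-1}$, the mean of $\Delta_i$ is $err(g_i)-opt$.
- Given the multiset $\{z_1,\ldots,z_i\}$ and the sequence $z_{i+1},\ldots,z_{2m}$, the mean of $\Delta_i$ is at most $O(\sqrt{d/m})$, by Lemma 9. These data determine $\Delta_{i+1},\ldots,\Delta_{2m}$.

Apply Azuma's inequality once with $i$ increasing and once with $i$ decreasing. With probability at least $1-\delta$,

$$err(g)-opt\le\frac1m\sum_i\Delta_i+O\left(\sqrt{\frac{\log(2/\delta)}m}\right)\le O\left(\sqrt{\frac{d+\log(1/\delta)}m}\right).$$

This is at most $\epsilon$ for a suitable $m=O((d+\log\frac1\delta)/\epsilon^2)$. $\square$

**Remark.** As in [6], the hypothesis can be made deterministic with $O(\epsilon^{-2}\log\frac1{\epsilon\delta})$ further examples. By Markov's inequality, with probability $1-\delta$, one of $O(\epsilon^{-1}\log\frac2\delta)$ random settings of its coins has error at most $err(g)+\epsilon$. The further examples are used to select a good setting.

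### 4.2 Learning with Correct Labels

When the labels are correct, a superstring of the positive examples is a better reference than the sample, because its length does not grow with $m$. It does not matter if this superstring contains negative examples.

**Theorem 10** *If $opt=0$, the problem can be solved in polynomial time with $O((\frac nl\log\frac nl+\log\frac1\delta)/\epsilon)$ examples. The hypothesis is $\bigcup_{w\in W}\mathrm{Sub}(w)$ for an explicit set $W$ of strings.*

**Proof.** Let $\mathrm{Sub}(c)$ have error zero. Send each example to $S_1$ or $S_2$ by a fair coin. Using [3], compute a superstring of length at most $3n$ for the positive examples in $S_1$. Let $R$ consist of this one string. We claim that, with probability at least $1-\delta/3$, some union of $K=O(d+\log\frac1\delta)$ groups is consistent with $S_2$.

Divide $[1,n]$ into $t$ blocks of at most $q$ consecutive positions. For a positive example $x$, let $end(x)$ be the last position of its first occurrence in $c$. For each block, list the positive examples that end there in decreasing order of $end$, breaking ties by the order of drawing. Call an example *exposed* if it precedes every member of $S_1$ in its list.

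Condition on the examples, leaving the coins random. The numbers of exposed examples in different blocks are independent. Each is dominated by a variable $X$ with $\Pr[X=j]=2^{-j-1}$, and $\mathrm E(3/2)^X=2$. By Markov's inequality, at most $2(t+\log\frac3\delta)$ examples are exposed, with probability at least $1-\delta/3$. Cover each exposed $x$ by $G(x)\subseteq\mathrm{Sub}(c)$.

Cover every other positive $x\in S_2$ by $G_I$, where $I$ is the segment containing $end(x)$. At most $t+1$ segments are either the first segment or contain the first position of a block. Any other segment that we use starts at a surprise $e$ in the block of $end(x)$. Since $x$ is not exposed, some positive $x'\in S_1$ has $e\le end(x')\le e+q$. By $(*)$, the support of $e$ is at least 1. Lemma 1 with $F=3t$ allows at most $t+2t\log(3t)$ such surprises. All groups used are subsets of $\mathrm{Sub}(c)$, so the claim follows.

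We now use a theorem of Hanneke [10]. Suppose that the target lies in a class of VC dimension $\nu$, and that a procedure returns a consistent member of this class for each sample. Then the majority vote of its outputs on polynomially many prescribed subsamples has error at most $\epsilon$, with probability at least $1-\delta/3$, given $O((\nu+\log\frac1\delta)/\epsilon)$ examples.

Given the coins and $S_1$, the rule is fixed and $S_2$ is an independent sample. Take the class $\mathcal U_K\cup\{\mathrm{Sub}(c)\}$, whose VC dimension is at most $3K+1$. The procedure runs Lemma 4 with unit prices, budget $K$ and costs $1-2b$, and returns the result if it is consistent. For the analysis only, let it return $\mathrm{Sub}(c)$ otherwise. When the claim holds, this second case occurs on no subsample of $S_2$. With the stated number of examples, $S_2$ is large enough with probability at least $1-\delta/3$. So the majority vote that we compute has error at most $\epsilon$ with probability at least $1-\delta$.

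It remains to produce $W$. Each group used is $G(w)$, where $w$ extends an example $x$. This $x$ lies in $G(w)$, so it is positive. All surprises of $w$ lie within its prefix $x$, and hence

$$\mathrm{Sub}(w)\setminus G(w)\subseteq\mathrm{Sub}(x)\subseteq\mathrm{Sub}(c).$$

Replacing each $G(w)$ by $\mathrm{Sub}(w)$ therefore changes only wrong votes. The new majority accepts polynomially many fragments, and whenever it accepts $y$ it accepts all of $\mathrm{Sub}(y)$. Let $W$ be the set of fragments that it accepts. $\square$

### 4.3 Wrong Letters Together with Wrong Labels

In the *$k$-approximate* problem of [13], the concept $c$ accepts a fragment if it is within $k$ insertions, deletions and substitutions of a substring of $c$. The analysis of **Group-Merge** carries over to this problem. We give evidence that Theorem 7 does not.

For fixed $k$ and $l\ge2k$, few examples suffice if time is unlimited. This follows from the grouping argument of [13]. Given a shattered set of size $m$ and a concept $c$, choose a matching substring of $c$ for each accepted fragment. The matches that start in one block of $q$ positions share a position, so their union is a merge of two of them. Each labeling is thus determined by at most $t$ merges, with $m^2n^{O(k)}$ choices for each. Hence $m=O(\frac nl\log n)$. For constant $\epsilon$ and $\delta$, that many examples suffice for agnostic learning [2].

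Below, a clause has $k+1$ literals on distinct variables, and a random formula has independent uniformly chosen clauses.

**Theorem 11** *Fix $k\ge2$. Let $l=2(k+1)N+1$, $n=2Nl$, $\epsilon=2^{-k-3}$ and $\delta=1/10$. Suppose that a polynomial time algorithm solves the agnostic $k$-approximate problem with $m\ge1$ examples. Then, for formulas with $N$ variables and a suitable number $M=O(m)$ of clauses, there is a randomized polynomial time test that accepts every satisfiable formula with probability at least $3/4$ and rejects a random formula with probability at least $3/4$.*

It is commonly conjectured that no such test exists for $M=N^{(k+1)/2-\alpha}$ with fixed $\alpha>0$; see [17] for evidence. Under this conjecture, no polynomial time learner manages with $O((n/l)^{(k+1)/2-\alpha})$ examples. The reduction follows the method of [4, 5].

**Proof.** Number the literals $1,\ldots,2N$. For a set $L$ of literals, let $w_L$ consist of $\mathtt G$ followed by $2N$ blocks. Block $\lambda$ is $\mathtt A^k\mathtt C$ if $\lambda\in L$ and $\mathtt A^{k+1}$ otherwise. Then $|w_L|=l$. Given a truth assignment, let $c$ be the concatenation of the strings $w_{\{\lambda\}}\mathtt T^{k+1}$ over its $N$ true literals. Then $|c|\le n$.

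For a clause $L$, the concept $c$ accepts $w_L$ exactly when $L$ is satisfied. If $L$ contains a true literal, $k$ substitutions suffice. Conversely, suppose that a substring $u$ of $c$ matches $w_L$. It contains at most $k$ letters $\mathtt T$, so it meets only one word $w_{\{\lambda\}}$ and has at most one $\mathtt C$. All $k$ errors are therefore spent on letters $\mathtt C$ of $w_L$. The $\mathtt G$ and the remaining $\mathtt C$ are matched. The distance between these two letters is a multiple of $k+1$ in both strings, and the two distances differ by at most $k$. So they are equal, and $\lambda\in L$.

Given a formula, generate an example as follows. Choose a fair bit $b$ and a uniform clause index. If $b=1$, let $L$ be the clause with that index. If $b=0$, let $L$ be a fresh random clause. Output $(w_L,b)$. Train the learner on $m$ examples and test its hypothesis on $r$ more, where $r$ is a large constant depending on $k$. Accept if the fraction of test errors is at most $\frac12-2^{-k-4}$.

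If the formula is satisfiable, then $opt\le\frac12(1-2^{-k-1})$. With probability at least $9/10$, the hypothesis has error at most $\frac12-2^{-k-3}$. For large $r$ we accept with probability at least $3/4$.

Now let the formula be random, with $M=10r(m+r)$ clauses. With probability at least $9/10$, no test example shares its index with another example. This event is independent of the labels. When it holds, the test labels are independent fair bits given the training sample and the test strings. The test errors are then independent fair bits, and for large $r$ we reject with probability at least $3/4$. $\square$

## 5 Concluding Remarks and Open Questions

Our bounds concern the order of growth. The constants are large, and we have not obtained the constant 6 conjectured in [13].

The hypothesis of Theorem 10 is a set of strings, whereas that of Theorem 7 runs **Group-Vote** again for each query. Can an optimal polynomial time agnostic learner also output a set of strings?

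Theorem 7 settles exact matching, and Theorem 11 gives conditional hardness for two or more errors. The case of one error is open. Our encoding then yields only clauses of two literals, which are easy to refute.
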